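\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{Asynchronous Federated Learning with one-sided smooth client objective functions: the exact price of staleness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous Federated Learning lets clients train on outdated copies of the global model. Forootani and Iervolino study it for non-convex objectives, and their only smoothness assumption is the quadratic upper bound of the descent lemma. This bound suffices for stochastic gradient descent, but it does not make a stale gradient close to a fresh one. We ask how much staleness it can tolerate. The answer depends on the weights $w_0,w_1,\dots$ that the server gives to updates of each age. We define an index $\kappa(w)\in[0,1]$ by a linear program on the unit circle. If $\kappa(w)>0$, the worst-case mean squared gradient norm over $T$ rounds, under the best constant learning rate, is
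\[
\frac{1+o(1)}{\kappa(w)}\sqrt{\frac{2L\Delta V}{T}},
\]
where $L$ is the curvature bound, $\Delta$ the initial gap and $V$ the variance per round. If $\kappa(w)=0$, it is $\Omega(T^{-3/8})$. When all staleness values up to some positive bound are equally frequent, equal weights leave an error floor even with exact gradients, while the weights $1/(1+\alpha k)$ give the rate $T^{-1/2}$ for every $\alpha>0$. A server that averages client models of different ages, instead of adding their updates, has a noise floor under every non-increasing learning rate schedule.
\end{abstract}

\paragraph{Impact Statement.} When gradients are Lipschitz, bounded staleness does not affect the leading term of the convergence rate. Losses that choose the best of several models, as in clustering, have sharp concave ridges and no useful Lipschitz constant. For the function class that contains their smoothed versions, this work gives a test that decides whether a staleness weighting keeps the usual rate, and it gives the exact worst-case slowdown.

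\paragraph{Keywords.} Asynchronous Federated Learning, Stochastic Gradient Descent, Staleness, Semiconcave Functions, Lower Bounds.

\section{Introduction}

In Federated Learning (FL), a server trains a model with the help of clients that keep their data private \cite{mcmahan}. Waiting for the slowest client is costly, so Asynchronous Federated Learning (AFL) accepts work that was started from an older global model. Such work is usually discounted according to its age \cite{xie,fedbuff}.

Forootani and Iervolino \cite{source} consider AFL with non-convex client objectives, and they scale the learning rate of a client with staleness $k$ by $1/(1+\alpha k)$. Their smoothness hypothesis \cite[Assumption~1]{source} is that each objective $f$ satisfies
\begin{equation}\label{eq:descent}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\norm{y-x}^2\qquad\text{for all }x,y .
\end{equation}
Their proofs also use $\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}$. This follows from \eqref{eq:descent} for convex functions, but not in general, because \eqref{eq:descent} puts no limit on negative curvature. For example, if $f_1,\dots,f_n$ satisfy \eqref{eq:descent}, then so does the soft minimum $-s^{-1}\log\sum_i e^{-sf_i}$ for every $s>0$, with the same $L$. The Lipschitz constant of its gradient can grow linearly in $s$. Minima of smooth losses occur in $k$-means and in clustered FL \cite{ghosh}.

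For stochastic gradient descent (SGD) the difference is immaterial, since the standard proof \cite{ghadimi} uses only \eqref{eq:descent}. This leads to the question of the present paper: \emph{under \eqref{eq:descent} alone, which staleness weightings keep the convergence rate of SGD, and at what cost?}

\subsection{Literature Review}

For SGD with noise variance $V$, Ghadimi and Lan \cite{ghadimi} bound the mean squared gradient norm by $(1+o(1))\sqrt{2L\Delta V/T}$. Drori and Shamir \cite{drori} give a lower bound within a factor $2\sqrt2$ for Lipschitz gradients. We borrow their device of placing the noise of each round in a new coordinate.

With Lipschitz gradients, staleness enters only lower-order terms of the rate. This was shown in \cite{lian} and sharpened in \cite{stich}. The dependence on the largest delay was removed in \cite{koloskova,mishchenko}, and delay-independent constant learning rates are treated in \cite{recent}. Delayed methods for weakly convex objectives are analyzed in \cite{xu,gao}, and FedAsync \cite{xie} combines \eqref{eq:descent} with weak convexity. Lipschitz gradients and weak convexity both bound the curvature from below. We know of no earlier convergence rate for stale gradients under \eqref{eq:descent} alone. Rennala SGD \cite{tyurin} avoids the issue by discarding stale gradients.

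Our methods are closest to those of absolute stability theory. Summing convexity inequalities over several time lags is the idea behind Zames--Falb multipliers \cite{zames}, which were brought to optimization in \cite{lessard}. Kharitenko and Scherer \cite{kharitenko} showed that these multipliers give an exact stability test for deterministic systems when the dimension is unrestricted. Periodic counterexamples are built in \cite{seiler,goujaud}, and the construction of worst-case functions by interpolation is developed in \cite{taylor}. We use all of these ideas. The new point is that, with noise, the multipliers that look forward in time are the only ones that matter, and that they determine the constant in the rate exactly.

\subsection{Contributions}

\begin{itemize}
\item For every bounded staleness profile $w$, we decide whether AFL keeps the rate $T^{-1/2}$ under \eqref{eq:descent}, and we find the exact leading constant when it does (Theorem~\ref{thm:main}). Staleness multiplies the constant of \cite{ghadimi} by $1/\kappa(w)$.
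\item We prove an error floor in dimension three, with exact gradients, whenever $\sum_k w_kz^k$ has a zero in the closed unit disc (Theorem~\ref{thm:floor}). This covers constant positive staleness and uniform staleness.
\item We prove that averaging stale models, the aggregation rule used in \cite{source}, admits no vanishing bound under \eqref{eq:descent}. This holds also for the learning rate schedule proposed there (Theorem~\ref{thm:avg}).
\item We show that the factor $1/(1+\alpha k)$ removes the floor of uniform staleness if the server adds updates (Corollary~\ref{cor:alpha}). We also show that the best worst-case weighting ignores stale updates altogether (Corollary~\ref{cor:best}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation and assumptions, and Section~\ref{sec:problem} describes the algorithm. Section~\ref{sec:analysis} contains the convergence analysis. Section~\ref{sec:examples} evaluates the index in examples, and Section~\ref{sec:conclusion} concludes. One construction is deferred to the Appendix.

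\section{Preliminaries}\label{sec:prelim}

This section collects the notation, two elementary facts, and the assumptions.

\subsection{Notation}

There are $C$ clients with objectives $\cL_c$, and $\cL=\frac1C\sum_c\cL_c$. The global model in round $t$ is $\theta^{(t)}$, with $\theta^{(t)}=\theta^{(0)}$ for $t<0$. We write $g_t=\nabla\cL(\theta^{(t)})$.

Each round has $J$ slots. Slot $j$ has a staleness $\tau_j\in\{0,\dots,\tau\}$ and a weight $\lambda_j\ge0$, with $\sum_j\lambda_j=1$. The client that fills slot $j$ in round $t$ computes a stochastic gradient $q_j^{(t)}$ at $\theta^{(t-\tau_j)}$. The history before round $t$ is $\mathcal F_t$.

Norms are Euclidean. Finite sequences $w$ and $p$ are extended by zeros. We put $W(z)=\sum_k w_kz^k$, $P(z)=\sum_k p_kz^k$ and $(p*g)_t=\sum_{k\ge0}p_kg_{t-k}$.

\subsection{Review of some facts on sequences and sampling}

\paragraph{Monotone sequences.} Let $\mathcal P$ be the set of finitely supported sequences $p_0\ge p_1\ge\dots\ge0$ with sum $1$. For $p\in\mathcal P$ and $\ell\ge1$ put $\pi_\ell=p_{\ell-1}-p_\ell\ge0$. Then
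\begin{equation}\label{eq:kakeya}
\sum_{\ell>k}\pi_\ell=p_k,\qquad \sum_\ell \ell\pi_\ell=1,\qquad (1-z)P(z)=\sum_\ell\pi_\ell(1-z^\ell).
\end{equation}
The last sum has positive real part when $|z|<1$, so $P$ has no zero there. This is the Enestr\"om--Kakeya theorem.

\paragraph{Sampling with and without replacement.} Let $D_1,\dots,D_J$ be vector-valued functions of a uniformly random client $c$, with $\E D_j(c)=0$ and $\E\norm{D_j(c)}^2\le\nu^2$. If $c_1,\dots,c_J$ are drawn with replacement, then $\E\norm{\sum_j\lambda_jD_j(c_j)}^2\le\nu^2\norm\lambda^2$. Without replacement we have $\E\ip{D_i(c_i)}{D_j(c_j)}=-\E\ip{D_i(c)}{D_j(c)}/(C-1)$ for $i\ne j$. The same second moment then equals
\[
\frac{C}{C-1}\sum_j\lambda_j^2\,\E\norm{D_j(c)}^2-\frac1{C-1}\E\Big\lVert\sum_j\lambda_jD_j(c)\Big\rVert^2\le\frac{C}{C-1}\nu^2\norm\lambda^2 .
\]

\subsection{Definitions and main assumptions}

\begin{definition}
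The \emph{staleness profile} is the probability vector $w_k=\sum_{j:\tau_j=k}\lambda_j$, $0\le k\le\tau$. Its \emph{index} is
\[
\kappa(w)=\sup_{p\in\mathcal P}\gamma(p),\qquad\text{where}\quad \gamma(p)=\min_{|z|=1}\Re\big[W(z)\overline{P(z)}\big].
\]
\end{definition}

Thus $\kappa(w)>0$ means that $W$ makes an acute angle, all around the unit circle, with the polynomial of some non-increasing profile. Taking $z=1$ gives $\gamma(p)\le1$, and Lemma~\ref{lem:wave} shows that $\kappa(w)\ge0$. Without staleness, $\kappa(w)=1$.

Fix $L,\Delta,V>0$.

\begin{assumption}\label{as:smooth}
The function $\cL$ is differentiable, satisfies \eqref{eq:descent}, and has $\cL(\theta^{(0)})-\inf\cL\le\Delta$.
\end{assumption}

Inequality \eqref{eq:descent} holds for $\cL$ if it holds for each $\cL_c$. It says that $\cL-\frac L2\norm\cdot^2$ is concave. Minimizing it over $y$ gives
\begin{equation}\label{eq:gradbound}
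\norm{\nabla\cL(\theta)}^2\le2L\big(\cL(\theta)-\inf\cL\big).
\end{equation}

\begin{assumption}\label{as:noise}
The aggregate error $n_t=\sum_j\lambda_jq^{(t)}_j-(w*g)_t$ satisfies $\E[n_t\mid\mathcal F_t]=0$ and $\E[\norm{n_t}^2\mid\mathcal F_t]\le V$. Its law may depend on $t$.
\end{assumption}

For example, suppose that the slots are filled by uniformly random clients, that local stochastic gradients are independent and unbiased with variance at most $\sigma^2$, and that $\frac1C\sum_c\norm{\nabla\cL_c-\nabla\cL}^2\le\nu^2$. Then Assumption~\ref{as:noise} holds with $V=(\sigma^2+\nu^2)\norm\lambda^2$ for sampling with replacement, and with $V=(\sigma^2+\frac C{C-1}\nu^2)\norm\lambda^2$ for sampling without replacement. If all clients have the same objective, each slot may instead belong to a fixed client.

\section{Problem Formulation}\label{sec:problem}

The goal is to find an approximately stationary point of $\cL$. Algorithm~\ref{alg} follows \cite[Algorithm~1]{source}, with one local step per round and with staleness attached to slots. We consider the two standard ways of aggregating.

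\begin{algorithm}[h]
\caption{AFL with staleness weights}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} model $\theta^{(0)}$, learning rate $\eta$, number of rounds $T$, slots $(\tau_j,\lambda_j)_{j\le J}$.
\For{$t=0,\dots,T-1$}
\For{each slot $j$ in parallel}
\State The selected client computes $\theta_j^{(t)}=\theta^{(t-\tau_j)}-\eta q_j^{(t)}$.
\EndFor
\State \emph{Update aggregation:} $\theta^{(t+1)}=\theta^{(t)}+\sum_j\lambda_j\big(\theta_j^{(t)}-\theta^{(t-\tau_j)}\big)$, or
\State \emph{Model averaging:} $\theta^{(t+1)}=\sum_j\lambda_j\theta_j^{(t)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Update aggregation is the rule of \cite{lian,fedbuff}, and we use it everywhere except in Theorem~\ref{thm:avg}. It gives the recursion
\begin{equation}\label{eq:rec}
\theta^{(t+1)}=\theta^{(t)}-\eta\big((w*g)_t+n_t\big).
\end{equation}
Under this rule, a staleness-dependent learning rate is the same thing as a choice of the weights $\lambda_j$.

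An \emph{instance} consists of a dimension, objectives, an initial model and a law of the stochastic gradients that satisfy Assumptions~\ref{as:smooth} and~\ref{as:noise}. The best guarantee available for the profile $w$ is
\[
\mathcal E_T(w)=\inf_{\eta>0}\ \sup_{\text{instances}}\ \frac1T\sum_{t=0}^{T-1}\E\norm{\nabla\cL(\theta^{(t)})}^2 .
\]
All our lower bounds use clients with one common $C^\infty$ objective. As usual, that objective depends on $T$ and on the learning rate.

\section{Convergence Analysis}\label{sec:analysis}

Lemmas~\ref{lem:pos} and~\ref{lem:rec} give the upper bound. Since gradients at different points cannot be compared, we apply \eqref{eq:descent} from each iterate to several later ones. Lemmas~\ref{lem:interp}--\ref{lem:hard} then show that this loses nothing to leading order.

In the first two lemmas, fix $p\in\mathcal P$ with $\gamma=\gamma(p)>0$, and fix $m\ge\tau+1$ with $p_m=0$.

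\begin{lemma}[Positivity]\label{lem:pos}
For all vectors $(g_t)_{t<T}$ with $g_t=g_0$ for $t<0$,
\[
\sum_{t=0}^{T-1}\ip{(p*g)_t}{(w*g)_t}\ge\gamma\sum_{t=1-m}^{T-1}\norm{g_t}^2-m\norm{g_0}^2 .
\]
\end{lemma}

\begin{proof}
The polynomial $P$ has no zero in $|z|<1$ by \eqref{eq:kakeya}, and none on $|z|=1$ because $\gamma>0$. Put $\tilde g_t=0$ for $t<1-m$ and $\tilde g_t=g_t$ for $1-m\le t<T$. For $t\ge T$, define $\tilde g_t$ recursively by $(p*\tilde g)_t=0$. All zeros of $P$ lie outside the closed disc, so $\tilde g_t$ decays geometrically. Parseval's identity gives
\[
\sum_{t\in\mathbb Z}\ip{(p*\tilde g)_t}{(w*\tilde g)_t}\ge\gamma\sum_{t\in\mathbb Z}\norm{\tilde g_t}^2 .
\]
On the left, the terms with $t\ge T$ or $t<1-m$ vanish, and those with $0\le t<T$ are the terms in the statement. Each of the other $m-1$ terms is at most $\norm{g_0}^2$.
\end{proof}

\begin{lemma}[Recursion bound]\label{lem:rec}
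Let $0<\varepsilon\le1$ and $\eta\le\varepsilon^2\gamma/(4Lm)$. Under Assumptions~\ref{as:smooth} and~\ref{as:noise},
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{g_t}^2\le\frac{1+3\varepsilon}{\gamma}\Big(\frac{\Delta}{\eta T}+\frac{L\eta V}{2}\Big).
\]
This remains true if the conditional variance of $n_t$ is only bounded by $V+\sum_kw_k\norm{g_{t-k}}^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:descent} and \eqref{eq:gradbound} the gradient grows at most linearly, so all second moments below are finite. Put $A=\sum_{t=1-m}^{T-1}\E\norm{g_t}^2$. Freeze the sequence by setting $\theta^{(t)}=\theta^{(T)}$ for $t>T$. Then $v_t=\theta^{(t+1)}-\theta^{(t)}$ vanishes unless $0\le t<T$. For $t\in\mathbb Z$ and $1\le\ell\le m$, inequality \eqref{eq:descent} gives
\[
\cL(\theta^{(t+\ell)})-\cL(\theta^{(t)})\le\sum_{k<\ell}\ip{g_t}{v_{t+k}}+\frac L2\Big\lVert\sum_{k<\ell}v_{t+k}\Big\rVert^2 .
\]
Multiply by $\pi_\ell$ and sum over $\ell$ and $t$. By \eqref{eq:kakeya}, the left side sums to $\cL(\theta^{(T)})-\cL(\theta^{(0)})$, and we obtain
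\begin{equation}\label{eq:sum}
-\Delta\le\sum_{t=0}^{T-1}\ip{(p*g)_t}{v_t}+\frac L2\sum_\ell\pi_\ell\sum_{t\in\mathbb Z}\Big\lVert\sum_{k<\ell}v_{t+k}\Big\rVert^2 .
\end{equation}

The vector $(p*g)_t$ is $\mathcal F_t$-measurable, so the noise drops out of the expectation of the first term. By \eqref{eq:rec}, Lemma~\ref{lem:pos} and \eqref{eq:gradbound}, this expectation is at most
\[
-\eta\gamma A+2\eta mL\Delta\le-\eta\gamma A+\varepsilon\Delta .
\]

In the second term, separate the noise from the gradients with $\norm{x+y}^2\le(1+\varepsilon)\norm x^2+(1+1/\varepsilon)\norm y^2$. Use the orthogonality of martingale differences for the noise and the Cauchy--Schwarz inequality for the gradients. Since $\sum\ell\pi_\ell=1$ and $\sum\ell^2\pi_\ell\le m$, the expectation is at most
\[
\frac{L\eta^2}2\Big[(1+\varepsilon)\sum_{t=0}^{T-1}\E\norm{n_t}^2+\Big(1+\frac1\varepsilon\Big)m\sum_{t=0}^{T-1}\E\norm{(w*g)_t}^2\Big].
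\]
The two sums are at most $VT+A$ and $A$. The resulting coefficient of $A$ is at most $2L\eta^2m/\varepsilon\le\varepsilon\eta\gamma/2$. Hence \eqref{eq:sum} yields
\[
(1-\varepsilon/2)\,\eta\gamma A\le(1+\varepsilon)\big(\Delta+L\eta^2VT/2\big).
\]
The claim follows from $(1+\varepsilon)/(1-\varepsilon/2)\le1+3\varepsilon$.
\end{proof}

The last sentence of the lemma covers random staleness. Suppose that the list $(\tau_j,\lambda_j)_j$ is redrawn from a fixed law in each round, and that the gradient errors are unbiased given this list. Then $w$ is the expected profile, and the draw adds at most $\sum_kw_k\norm{g_{t-k}}^2$ to the variance.

\subsection{Constructing hard instances}

We first prescribe points, gradients and values, and then fit a function to them. For triples $(x_u,g_u,F_u)$, define the \emph{slack}
\[
\Gamma(u,u')=F_u+\ip{g_u}{x_{u'}-x_u}+\frac L2\norm{x_{u'}-x_u}^2-F_{u'} .
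\]
The next lemma is a smoothed form of standard convex interpolation \cite{taylor}.

\begin{lemma}[Interpolation]\label{lem:interp}
Consider a finite set of triples, one of which is labeled $o$. Suppose that $\Gamma>0$ for every ordered pair of distinct triples, and that $F_o-F_u+\norm{g_u}^2/(2L)<\Delta$ for all $u$. Then some $C^\infty$ function $\cL$ satisfies Assumption~\ref{as:smooth} with $\theta^{(0)}=x_o$ and has $\nabla\cL(x_u)=g_u$ for all $u$.
\end{lemma}

\begin{proof}
Let $Q_u(x)=F_u+\ip{g_u}{x-x_u}+\frac L2\norm{x-x_u}^2$ and $f=\min_uQ_u$. The function $f-\frac L2\norm\cdot^2$ is a minimum of affine functions, so it is concave. Since $\Gamma>0$, we have $f=Q_u$ near $x_u$. Since $\min Q_u=F_u-\norm{g_u}^2/(2L)$, we have $f(x_o)-\inf f<\Delta$.

Let $\cL$ be the convolution of $f$ with a smooth even probability density supported in a ball of small radius $r$. Then $\cL-\frac L2\norm\cdot^2$ is concave and $\inf\cL\ge\inf f$. Near $x_u$, the function $\cL$ equals $Q_u$ plus a constant that is at most $Lr^2/2$. All claims hold when $r$ is small enough.
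\end{proof}

Duality now provides a sequence of unit gradients along which the algorithm descends only at speed $\kappa=\kappa(w)$.

\begin{lemma}[Slow directions]\label{lem:wave}
We have $\kappa\ge0$. For every $h\in(0,1)$ there are unit vectors $\varphi_{-\tau},\dots,\varphi_T$ in a Euclidean space such that, for $0\le s,t\le T$,
\begin{align}
\sum_{r=t}^{s-1}\ip{\varphi_t}{(w*\varphi)_r}&\le(\kappa+\tau h)(s-t)&&\text{if }s>t,\label{eq:fwd}\\
\sum_{r=s}^{t-1}\ip{\varphi_t}{(w*\varphi)_r}&\ge-1/h&&\text{if }s<t.\label{eq:bwd}
\end{align}
\end{lemma}

\begin{proof}
The probability measures $\mu$ on the unit circle form a weakly compact convex set, and $\mathcal P$ is a convex subset of $\ell^1$. The integral $\int\Re[W\overline P]\,d\mu$ is affine and continuous in each of $\mu$ and $p$. By Sion's minimax theorem \cite{sion}, we may exchange $\sup_p$ and $\min_\mu$. So there is one $\mu$ such that, with $R(j)=\int\Re z^j\,d\mu$,
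\begin{equation}\label{eq:dual}
\int\Re[W\overline P]\,d\mu=\sum_{j,k}p_jw_kR(j-k)\le\kappa\qquad\text{for all }p\in\mathcal P .
\end{equation}
Take $p$ uniform on $\ell$ points and let $\ell\to\infty$. Dominated convergence gives $\kappa\ge\mu(\{1\})\ge0$.

Put $\beta=1-h$. The matrices $(R(t-s))_{s,t}$ and $(\beta^{|t-s|})_{s,t}$ are positive semidefinite with unit diagonal. By the Schur product theorem, their entrywise product is the Gram matrix of unit vectors $\varphi_t$.

With $\ell=s-t$, the left side of \eqref{eq:fwd} equals $\sum_{j<\ell}\sum_kw_k\beta^{|j-k|}R(j-k)$. Replacing $\beta^{|j-k|}$ by $\beta^j$ changes it by at most $\tau h\ell$. The sequence $(\beta^j)_{j<\ell}$ is an element of $\mathcal P$ times a number in $(0,\ell]$. So the new sum is at most $\kappa\ell$ by \eqref{eq:dual}, which proves \eqref{eq:fwd}. In \eqref{eq:bwd}, the term with index $r$ has absolute value at most $\beta^{t-r}$, and these bounds sum to at most $1/h$.
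\end{proof}

Next we describe the noise. Let $e_{r,j}$, for $1\le r\le T$ and $1\le j\le J$, be the standard basis of $\R^{TJ}$. With independent fair signs, put
\begin{equation}\label{eq:xi}
\xi_r=\frac1{\norm\lambda}\sum_j\pm\lambda_je_{r,j}.
\end{equation}
These are unit vectors in mutually orthogonal groups of coordinates. An aggregate error of norm $\sqrt V$ along $\xi_{t+1}$ is produced by independent errors of norm $\sigma=\sqrt V/\norm\lambda$ in the $J$ slots. A \emph{history} of length $t\in\{0,\dots,T\}$ is a possible value $u$ of $(\xi_1,\dots,\xi_t)$. The empty history is $o$.

\begin{lemma}[Hard instance]\label{lem:hard}
Let $a,\delta,\sigma_1,\sigma_2>0$ with $\sigma_1^2+\sigma_2^2=V$, let $h\in(0,1)$, and put $\chi=(4\tau+2/h)a^2/\sigma_2$. Suppose that
\begin{align}
(\kappa+\tau h)a^2+\chi^2&<\sigma_1\sqrt{2L\delta},\label{eq:c1}\\
\delta T+\frac{(4\tau+1)a^2+\chi^2}{2L}&<\Delta,\label{eq:c2}\\
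(\tau+1)\sqrt{2L\delta}&\le\sigma_1.\label{eq:c3}
\end{align}
Then for every $\eta\le1/L$ there is an instance in which $\norm{\nabla\cL(\theta^{(t)})}\ge a$ for all $0\le t\le T$ and all outcomes of the noise.
\end{lemma}

\begin{proof}
The space is an orthogonal sum of three blocks: two copies of $\R^{TJ}$, and the space of Lemma~\ref{lem:wave}. The noise is $n_t=-(\sigma_1\xi_{t+1},\sigma_2\xi_{t+1},0)$. In each block we attach a triple to every history, in such a way that the points and gradients along each history obey \eqref{eq:rec}. The values of the three blocks are added, so $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$.

The third block carries the large gradient and may have negative slack. The first block compensates for this toward later times, and the second toward earlier times. Below, $u=(\xi_1,\dots,\xi_t)$ and $u'=(\xi'_1,\dots,\xi'_s)$ are distinct histories.

\emph{First block.} Here the noise of each round pushes the model off a ridge. Put
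\[
b_0=\eta\sigma_1,\qquad \rho=\max\{b_0,\sqrt{2\delta/L}\},\qquad b_{i+1}=b_i+\eta L\sum_{k\le i}w_k(\rho-b_{i-k}).
\]
We claim that $b_i\ge b_0$ for all $i$. If $\rho=b_0$, the sequence is constant. Otherwise \eqref{eq:c3} gives $\eta L\le1/(\tau+1)$. Write $d_i=\rho-b_i$ and $\omega_i=\sum_{k\le i}w_k$, so that
\[
d_{i+1}=(1-\eta L\omega_i)\,d_i+\eta L\sum_{k\le i}w_k(d_i-d_{i-k}).
\]
Suppose that $|d_j|\le d_0$ for $j\le i$. Then consecutive terms up to $d_i$ differ by at most $\eta Ld_0$, so $|d_i-d_{i-k}|\le d_0$ for $k\le\min\{i,\tau\}$. The display gives $|d_{i+1}|\le d_0$, and the claim follows by induction.

With $S_u=\sum_{r\le t}\xi_r$, define
\[
x_u=\sum_{r\le t}b_{t-r}\xi_r,\qquad g_u=L(x_u-\rho S_u),\qquad F_u=\frac L2\norm{x_u-\rho S_u}^2-\delta t .
\]
The recursion for $b_i$ is exactly \eqref{eq:rec}. The quadratic attached to $u$ is $Q_u(x)=\frac L2\norm{x-\rho S_u}^2-\delta t$, and $\norm{S_u}^2=t$. With $\Lambda=L\rho^2/2-\delta\ge0$ we get
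\begin{align*}
\Gamma_1(u,u')&=L\rho\ip{S_{u'}-S_u}{x_{u'}}-\Lambda(s-t)\\
&=L\rho\sum_{r\le\min\{s,t\}}b_{s-r}\big(1-\ip{\xi_r}{\xi'_r}\big)+L\rho\sum_{t<r\le s}b_{s-r}-\Lambda(s-t).
\end{align*}
Moreover, $L\rho b_0-\Lambda\ge b_0\sqrt{2L\delta}$. This is an equality if $\rho=\sqrt{2\delta/L}$, and it is the inequality of arithmetic and geometric means if $\rho=b_0$. This proves the first row of \eqref{eq:table} below.

\emph{Second block.} Here the gradient marks the most recent noise. Define $F_u=0$ and
\[
x_u=\eta\sum_{r\le t}\Big(\sigma_2+\chi\sum_{k<t-r}w_k\Big)\xi_r,\qquad g_u=-\chi\xi_t\ \text{ for }t\ge1,\qquad g_o=0 .
\]
Again \eqref{eq:rec} holds. For $t=0$ we have $\Gamma_2\ge0$. For $t\ge1$ we have $\Gamma_2\ge\chi(\eta\sigma_2-\ip{\xi_t}{x_{u'}})$. The inner product is $0$ if $s<t$, at most $\eta\sigma_2$ if $s=t$, and at most $\eta(\sigma_2+\chi)$ if $s>t$. This gives the second row of \eqref{eq:table}.

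\emph{Third block.} Let $y_0=0$ and $y_{r+1}=y_r-\eta a\sum_kw_k\varphi_{\max\{r-k,0\}}$. Define
\[
x_u=y_t,\qquad g_u=a\varphi_t,\qquad F_u=-2\eta a^2\min\{t,\tau\}.
\]
These obey \eqref{eq:rec}, and $\Gamma_3\ge F_u-F_{u'}+a\ip{\varphi_t}{y_s-y_t}$. The increment $y_{r+1}-y_r$ equals $-\eta a(w*\varphi)_r$ for $r\ge\tau$, and differs from it by at most $2\eta a$ for $r<\tau$. If $s>t$, the term $F_u-F_{u'}$ pays for these differences, and we apply \eqref{eq:fwd}. If $s<t$, the differences and the term $F_u-F_{u'}$ each cost at most $2\eta a^2\tau$, and we apply \eqref{eq:bwd}.

\emph{Adding the blocks.} We have proved the following lower bounds:
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
 & s>t & s=t & s<t\\ \hline
\Gamma_1 & \eta\sigma_1\sqrt{2L\delta}\,(s-t) & \text{positive} & 0\\
\Gamma_2 & -\eta\chi^2 & 0 & \eta\chi\sigma_2\\
\Gamma_3 & -\eta a^2(\kappa+\tau h)(s-t) & 0 & -\eta a^2(4\tau+1/h)
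\end{array}
\end{equation}
Each column has a positive sum, the first by \eqref{eq:c1} and the last by the choice of $\chi$. For the combined triples we have $F_o=0$ and
\[
-F_u+\frac{\norm{g_u}^2}{2L}\le\delta T+2\eta a^2\tau+\frac{\chi^2+a^2}{2L}<\Delta,
\]
by \eqref{eq:c2} and $\eta\le1/L$. Lemma~\ref{lem:interp} now provides $\cL$. By induction on $t$, the algorithm is at $x_u$ after the history $u$. The third block of the gradient there has norm $a$.
\end{proof}

\subsection{Tuning the learning rate}

We can now optimize both bounds.

\begin{theorem}\label{thm:main}
Fix $L,\Delta,V>0$ and a staleness profile $w$.
\begin{enumerate}
\item[(i)] If $\kappa(w)>0$, then
\[
\lim_{T\to\infty}\sqrt T\,\mathcal E_T(w)=\frac{\sqrt{2L\Delta V}}{\kappa(w)},
\]
and the learning rate $\eta=\sqrt{2\Delta/(LVT)}$ attains this limit.
\item[(ii)] If $\kappa(w)=0$, then $\liminf_{T\to\infty}T^{3/8}\,\mathcal E_T(w)>0$.
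\end{enumerate}
Both lower bounds hold even for $\min_{t\le T}\norm{\nabla\cL(\theta^{(t)})}^2$, with probability one.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $\varepsilon\in(0,1)$ and $p\in\mathcal P$ with $\gamma(p)>0$. For large $T$, Lemma~\ref{lem:rec} applies to the stated $\eta$ and gives the bound $(1+3\varepsilon)\gamma(p)^{-1}\sqrt{2L\Delta V/T}$. After taking the upper limit in $T$, let $\varepsilon\to0$ and $\gamma(p)\to\kappa$.

\emph{Lower bound for $\eta>1/L$.} Take $\cL=\frac L2\norm\theta^2$ on $\R\times\R^{TJ}$, with $\theta^{(0)}=(\sqrt{2\Delta/L},0)$ and $n_t=-(0,\sqrt V\xi_{t+1})$. For $t\ge1$, the $t$-th group of coordinates of $\theta^{(t)}$ is $\eta\sqrt V\xi_t$. So every squared gradient norm is at least $\min\{2L\Delta,V\}$, which exceeds both claimed bounds for large $T$.

\emph{Lower bound for $\eta\le1/L$ in case (i).} Fix $\varepsilon\in(0,1)$. In Lemma~\ref{lem:hard} take
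\[
\sigma_1^2=(1-\varepsilon)V,\quad \sigma_2^2=\varepsilon V,\quad h=\varepsilon,\quad \delta=\frac{(1-\varepsilon)\Delta}{T},\quad a^2=\frac{(1-\varepsilon)^2}{\kappa+\tau\varepsilon}\sqrt{\frac{2L\Delta V}{T}} .
\]
The right side of \eqref{eq:c1} is $(1-\varepsilon)\sqrt{2L\Delta V/T}$, and $\chi^2=O(1/T)$. Hence \eqref{eq:c1}--\eqref{eq:c3}, which do not involve $\eta$, hold for large $T$. So $\mathcal E_T(w)\ge a^2$ for large $T$. Take the lower limit in $T$ and then let $\varepsilon\to0$.

\emph{Lower bound for $\eta\le1/L$ in case (ii).} Take $\sigma_1^2=\sigma_2^2=V/2$, $\delta=\Delta/(2T)$, $h=T^{-1/8}$ and $a^2=bT^{-3/8}$ with a constant $b>0$. The left side of \eqref{eq:c1} is at most
\[
\big(\tau b+2(4\tau+2)^2b^2/V\big)\,T^{-1/2},
\]
and the right side is $\sqrt{L\Delta V/2}\;T^{-1/2}$. So \eqref{eq:c1} holds if $b$ is small enough. Conditions \eqref{eq:c2} and \eqref{eq:c3} hold for large $T$.
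\end{proof}

\subsection{Error floors}

For many profiles of index zero the error does not decrease at all, and no noise is needed to show it. The following theorem is proved in the Appendix.

\begin{theorem}\label{thm:floor}
Suppose that $W$ has a zero in $|z|\le1$. Then there are $K\ge0$ and $\zeta\ne1$ with $|\zeta|=1$ such that $W(1/\zeta)=K(\zeta-1)$. For any such pair, every $T$ and every $\eta\le1/L$, there is an instance on $\R^3$ with exact gradients in which
\[
\norm{\nabla\cL(\theta^{(t)})}^2\ge\frac{|\zeta-1|^2}{640(1+K)(\tau+1)}\,L\Delta\qquad\text{for all }0\le t\le T .
\]
\end{theorem}

We turn to model averaging. Here we let slot $j$ use the learning rate $\eta_ts_j$ in round $t$, where $\eta_0\ge\eta_1\ge\dots>0$ and $0<s_j\le1$. The schedule of \cite{source} is the case $\eta_t=\eta_0/\sqrt{t+1}$ and $s_j=1/(1+\alpha\tau_j)$.

\begin{theorem}\label{thm:avg}
Suppose that $w$ has at least two nonzero entries. There is $\bar U<1$, depending only on $w$, with the following property. For every such schedule, every $T$ and every $\sigma>0$, there are an objective satisfying Assumption~\ref{as:smooth} and independent unbiased gradient errors of norm $\sigma$ for which model averaging gives
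\[
\norm{\nabla\cL(\theta^{(t)})}^2=\min\Big\{L\Delta,\ (1-\bar U)^2\sigma^2\sum_j\lambda_j^2s_j^2\Big\}\qquad\text{for all }1\le t\le T .
\]
\end{theorem}

\begin{proof}
Let $U_0=1$, $U_i=0$ for $i<0$, and $U_{i+1}=\sum_kw_kU_{i-k}$ for $i\ge0$. Then $U_i$ is the probability that a walk from $0$, which steps by $k+1$ with probability $w_k$, visits $i$. Let $\ell_1<\ell_2$ be two possible steps and let $i\ge1$. If $\ell_2$ does not divide $i$, repeated steps $\ell_2$ miss $i$. If it does, one step $\ell_1$ followed by steps $\ell_2$ misses $i$. So $\bar U=\max_{1\le i\le\tau+1}U_i<1$, and the recursion gives $U_i\le\bar U$ for all $i\ge1$.

Put $v=\sigma(\sum_j\lambda_j^2s_j^2)^{1/2}$ and $\chi=\min\{\sqrt{L\Delta},(1-\bar U)v\}$. Define $\xi_r$ by \eqref{eq:xi} with $(\lambda_js_j)_j$ in place of $\lambda$. With errors $\mp\sigma e_{t+1,j}$ in the slots, the noise of round $t$ moves the model by $\eta_tv\xi_{t+1}$.

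For a history $u$ of length $t$, prescribe $F_u=0$ and $g_u=-\chi\xi_t$, with $g_o=0$. Starting from $0$, model averaging then produces $x_u=\sum_{r\le t}b_{r,t-r}\xi_r$, where $b_{r,i}=0$ for $i<0$ and
\[
b_{r,0}=\eta_{r-1}v,\qquad b_{r,i+1}=\sum_j\lambda_j\big(b_{r,i-\tau_j}+\eta_{r+i}s_j\chi\,\mathbf 1_{\{i=\tau_j\}}\big)\quad(i\ge0).
\]
Since $\eta_{r+i}s_j\le\eta_{r-1}$, induction gives, for $i\ge1$,
\[
0\le b_{r,i}\le\eta_{r-1}(v+\chi)U_i\le(2-\bar U)\bar U\,b_{r,0}\le b_{r,0}.
\]
In words, the displacement caused by the noise of a round is largest just after that round. Therefore, for $t\ge1$ and every history $u'$,
\[
\ip{g_u}{x_{u'}-x_u}=\chi\big(b_{t,0}-\ip{\xi_t}{x_{u'}}\big)\ge0,
\]
and the left side is $0$ for $u=o$. So $\Gamma(u,u')>0$ whenever $x_u\ne x_{u'}$. If $x_u=x_{u'}$, the last nonzero group of coordinates shows that the two histories have the same length and the same last entry, so their triples coincide. Finally, $\chi^2/(2L)<\Delta$. Lemma~\ref{lem:interp} gives the objective.
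\end{proof}

The floor in Theorem~\ref{thm:avg} does not depend on $\eta_t$ or $T$. Hence a vanishing bound on the mean squared gradient norm, such as \cite[Theorem~1]{source}, requires more than \eqref{eq:descent} when models of different ages are averaged.

\section{Examples}\label{sec:examples}

In place of simulations, we evaluate the index for specific profiles.

\subsection{Computing the index}

\begin{lemma}\label{lem:index}
Every profile satisfies
\[
\min_{|z|=1}\Re W(z)\le\kappa(w)\le\min_{|z|\le1}|W(z)|\le w_0 .
\]
If $w$ is non-increasing, then also $\kappa(w)\ge\min_{|z|=1}|W(z)|^2$. In that case, $\kappa(w)>0$ if $\gcd\{\ell\ge1:w_{\ell-1}>w_\ell\}=1$, and otherwise $W$ has a zero on the unit circle.
\end{lemma}

\begin{proof}
The two lower bounds come from $P=1$ and $P=W$. For the upper bound, let $\gamma(p)>0$. Then $P$ has no zero in the closed disc. The harmonic function $\Re(W/P)$ is positive on the circle, hence in the disc, so $W$ has no zero there either. On the circle $|P|\le1$, so $|W|\ge\gamma(p)$. The minimum modulus principle extends this bound to the disc.

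Finally, apply \eqref{eq:kakeya} to a non-increasing $w$. A point $z\ne1$ of the circle is a zero of $W$ exactly when $z^\ell=1$ for every $\ell$ with $w_{\ell-1}>w_\ell$.
\end{proof}

So a non-increasing profile has either the rate $T^{-1/2}$ or an error floor, and a greatest common divisor decides which. For $\tau=1$ the lemma gives $\kappa=\max\{w_0-w_1,0\}$. For any $\tau$ it gives $\kappa\ge2w_0-1$, so it is enough that fresh updates carry more than half of the weight.

The absence of zeros in the disc is not sufficient in general. The binomial profile $W(z)=((2+z)/3)^6$ vanishes only at $-2$. At $z=e^{2\pi i/3}$ we have $W(z)=-1/27$, while every $P(z)$ is a non-negative combination of $1$ and $1+z=e^{i\pi/3}$. Hence its index is $0$.

\subsection{The delay-aware factor $1/(1+\alpha k)$}

\begin{corollary}\label{cor:alpha}
Let $\tau\ge1$, and let $w_k$ be proportional to $1/(1+\alpha k)$ for $0\le k\le\tau$.
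\begin{enumerate}
\item[(i)] If $\alpha=0$, Theorem~\ref{thm:floor} gives the floor $L\Delta/(214(\tau+1))$.
\item[(ii)] If $\alpha>0$, then $\dfrac{\alpha^2}{4(1+\alpha\tau)^2}\le\kappa(w)\le\dfrac{2\alpha}{\sqrt3}$.
\item[(iii)] If $\alpha=1$, then $H\le1/\kappa(w)\le2H$, where $H=1+\frac12+\dots+\frac1{\tau+1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $\zeta$ with $\zeta^{\tau+1}=1$ and $|\zeta-1|^2\ge3$. Part (i) is Theorem~\ref{thm:floor} with $K=0$.

For (ii), identity \eqref{eq:kakeya} gives $\sqrt3\,|W(\zeta)|\le2(w_0-w_\tau)=2\alpha\tau w_\tau\le2\alpha$. Next put $\beta=1-\alpha/(1+\alpha\tau)$, so that $w_k\le\beta w_{k-1}$ for $k\ge1$. All non-constant coefficients of $(1-\beta z)W(z)$ are then non-positive. On the circle, its modulus is therefore at least its value $1-\beta$ at $z=1$, and so $|W|\ge(1-\beta)/2$. Lemma~\ref{lem:index} gives both bounds.

For (iii), the Rogosinski--Szeg\H o inequality \cite{rogosinski} states that $\frac12+\sum_{k=1}^n\frac{\cos k\omega}{k+1}\ge0$ for all $n$ and $\omega$. Hence $\Re W\ge w_0/2$ on the circle. Apply Lemma~\ref{lem:index} with $w_0=1/H$.
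\end{proof}

For the value $\alpha=0.01$ used in \cite{source}, this profile multiplies the worst-case constant by more than $86$ at equal variance $V$. For $\alpha=1$ the factor is only logarithmic in $\tau$.

\subsection{The best weighting}

Down-weighting stale slots can raise $\kappa$, but it also raises the variance $V=\sigma^2\norm\lambda^2$. Theorem~\ref{thm:main} settles this trade-off.

\begin{corollary}\label{cor:best}
Let $V=\sigma^2\norm\lambda^2$, and suppose that exactly $J_0\ge1$ slots have staleness $0$. The minimum of $\lim_T\sqrt T\,\mathcal E_T(w)$ over all weights $\lambda$ is $\sigma\sqrt{2L\Delta/J_0}$. It is attained only by giving weight $1/J_0$ to each fresh slot and weight $0$ to the others.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the limit is $\sigma\sqrt{2L\Delta}\,\norm\lambda/\kappa$, which is infinite if $\kappa=0$. Lemma~\ref{lem:index} and the Cauchy--Schwarz inequality give $\kappa\le w_0\le\sqrt{J_0}\,\norm\lambda$. Equality in the last step forces the stated weights, and these have $\kappa=1$.
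\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the descent inequality alone, staleness affects the leading term of the convergence rate of AFL. With update aggregation, the rate of SGD survives exactly when $\kappa(w)>0$, and its constant is then multiplied by $1/\kappa(w)$. For uniform staleness, a decreasing weight is what separates convergence from an error floor. Averaging models of different ages has a floor whatever the weights.

The analysis covers one local step per round. The upper bound needs the staleness of a client to be independent of its data. The matching lower bound uses a fixed list of staleness values and, as in \cite{drori}, round-dependent noise in a dimension that grows with $T$. The exact constant under random staleness with few slots remains open. So does the exact rate for the profiles of index zero that Theorem~\ref{thm:floor} does not cover.

\section{Appendix}

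This section proves Theorem~\ref{thm:floor}. We identify $\R^3$ with $\R\times\mathbb C$. In the complex coordinate the gradient rotates, as in the cycles of \cite{seiler,goujaud}. A descent in the real coordinate supplies the slack needed to build up this rotation from a single initial model.

\emph{The frequency.} We need a point $z=1/\zeta\ne1$ of the circle at which $K=zW(z)/(1-z)$ is real and non-negative. If $W$ has a zero on the circle, take that zero, which differs from $1$ because $W(1)=1$. Otherwise $W$ has $N\ge1$ zeros in the open disc. For $z=e^{i\omega}$ with $0<\omega<2\pi$, the argument of $z/(1-z)$ is $(\pi+\omega)/2$. By the argument principle, a continuous argument of $zW(z)/(1-z)$ runs from $\pi/2$ to $3\pi/2+2\pi N$. It therefore takes the value $2\pi$.

\emph{The real coordinate.} Put $m=\tau+1$, $L'=L/(8m)$ and $h=\eta L'\le1/(8m)$. Let $y_t=\sqrt{\Delta/L'}$ for $t\le0$, and $y_{t+1}=y_t-h(w*y)_t$ for $t\ge0$. Then
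\begin{equation}\label{eq:clock}
(1-2h)y_t\le y_{t+1}\le(1-h)y_t\qquad(t\ge0).
\end{equation}
Indeed, if this holds before time $t$, then $y_t\le y_{t-k}\le(1-2h)^{-\tau}y_t\le2y_t$ for $k\le\tau$, which gives it at time $t$. Put $r_t=y_t^2/y_0^2$. Since $4hm\le1/2$, inequality \eqref{eq:clock} gives
\[
r_{t-m}\le(1-2h)^{-2m}r_t\le(1+8hm)r_t=(1+\eta L)r_t .
\]

\emph{The complex coordinate.} Let $B^2=L'\Delta/(20(1+K))$ and $a_t=B(1-r_t)$. The sequence $a_t$ is non-decreasing, vanishes for $t\le0$, and satisfies $a_t-a_{t-m}\le B\eta Lr_t$. Define
\[
G_t=a_t\zeta^t-a_{t-1}\zeta^{t-1},\qquad Z_t=-\eta\sum_kw_ka_{t-1-k}\zeta^{t-1-k}.
\]
Then $G_t=Z_t=0$ for $t\le0$, $|G_t|\le2B$, and $Z_{t+1}=Z_t-\eta(w*G)_t$. Using $W(1/\zeta)=K(\zeta-1)$, we find
\[
E_t:=Z_t+\eta KG_t=\eta\zeta^{t-1}\Big[K(a_t-a_{t-1})+\sum_kw_k\zeta^{-k}(a_t-a_{t-1-k})\Big].
\]
Hence $|E_t|\le(1+K)B\eta^2Lr_t$.

\emph{Interpolation.} For $0\le t\le T$ take
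\[
x_t=(y_t,Z_t),\qquad g_t=(L'y_t,G_t),\qquad F_t=\frac{L'}2y_t^2-\frac{\eta K}2|G_t|^2 .
\]
These points and gradients obey \eqref{eq:rec} with $n_t=0$. Substituting $Z_t=E_t-\eta KG_t$ in the inner product gives
\[
\Gamma(t,s)=\frac{L-L'}2(y_s-y_t)^2+\frac{\eta K}2|G_s-G_t|^2+\ip{G_t}{E_s-E_t}+\frac L2|Z_s-Z_t|^2 .
\]
Let $s\ne t$ and $r=r_{\min\{s,t\}}$. By \eqref{eq:clock}, $(y_s-y_t)^2\ge h^2y_0^2r=\eta^2L'\Delta r$. Therefore
\[
\Gamma(t,s)\ge\eta^2Lr\Big(\frac{L'\Delta}4-4(1+K)B^2\Big)>0 .
\]
Also $F_0=\Delta/2$ and $F_t-\norm{g_t}^2/(2L)\ge-2(1+K)B^2/L>-\Delta/2$. So Lemma~\ref{lem:interp} applies, and the algorithm follows the points $x_t$.

\emph{The gradient norm.} Put $\vartheta=|\zeta-1|^2/4\le1$. Then
\[
|G_t|^2=(a_t-a_{t-1})^2+4\vartheta a_ta_{t-1}\ge\vartheta(a_t+a_{t-1})^2\ge\vartheta B^2(1-r_t)^2 .
\]
Since $L'\Delta\ge2\vartheta B^2$, we conclude that
\[
\norm{g_t}^2=L'\Delta r_t+|G_t|^2\ge\vartheta B^2\big(2r_t+(1-r_t)^2\big)\ge\vartheta B^2=\frac{|\zeta-1|^2L\Delta}{640(1+K)(\tau+1)} .
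\]
This proves Theorem~\ref{thm:floor}. \qed

\end{document}
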